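# Federated Principal Component Analysis with Pure Differential Privacy at the Centralised Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass federated algorithm for rank-$r$ PCA in which every message is $\varepsilon$-differentially private, with $\delta=0$, and every node stores $\mathcal O(dr/\alpha)$ numbers. For arbitrary data in the unit ball of $\mathbb R^d$, held by $M$ clients and merged along any tree, its Frobenius error is at most $1+\alpha$ times the optimum plus
$$\mathcal O\Big(\sqrt{r\big(d+\sqrt{Mdr/\alpha}\big)/\varepsilon}\Big).$$
The recovery theorem of Grammenos, Mendoza-Smith, Crowcroft and Mascolo has a factor exponential in the depth of the tree and does not account for privacy noise. For $M\le\alpha d/r$, our additive term matches the best that a trusted curator can achieve. For fixed $r$ and $\alpha$, it is optimal for every $M$, even among interactive protocols. We also prove that these rates are out of reach for one-round protocols that privatise the clients' covariance matrices, which lose a factor $\sqrt M$ in squared error against the curator.

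## 1 Introduction

When a dataset is produced by many small devices, its principal components have to be assembled from summaries. Each summary must fit in a device's memory, survive repeated merging, and protect the records behind it from the nodes that do the merging. If each of $M$ devices protects itself by adding noise, one expects $\sqrt M$ times as much noise as a trusted curator would need. We show that for PCA under pure differential privacy this loss can be avoided over a wide range of $M$.

Our starting point is Federated-PCA, due to Grammenos et al. [1], which merges truncated SVDs of the blocks of $Y\in\mathbb R^{d\times n}$ along a tree of depth $q$. Extending Iwen and Ong [2], their Theorem 3 states that the output equals $YB+\Psi$, with $B$ orthogonal and
$$\|\Psi\|_F\le\big((1+\sqrt2)^{q+1}-1\big)\,\|Y-Y_r\|_F.\tag{1}$$
This bound concerns the algorithm without noise. They obtain $(\varepsilon,\delta)$-privacy separately, through a mask on the unnormalised covariance whose spectral norm is of order $d^{3/2}\sqrt{\log(d/\delta)}/\varepsilon$.

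Without privacy, Frequent Directions [3] already replaces the factor in (1) by $1+\alpha$ using $\mathcal O(dr/\alpha)$ memory, which is optimal up to the word size [4]. Private methods incur an additional term, which we write as $\sqrt\Delta$. They fall into two groups.

In the first group $\delta>0$. Running Analyze Gauss [5] at each client gives $\Delta=\mathcal O(r\sqrt{Md\log(1/\delta)}/\varepsilon)$ with $d^2$ memory. Upadhyay [6] reduces memory by adding Gaussian noise to linear sketches. Li et al. [7] find near-optimal federated rates for spiked Gaussian data.

In the second group $\delta=0$ and the curator is trusted. It includes the exponential mechanisms of [8, 9] and the additive mechanism of d'Orsi and Novikov [10]; see also [11]. The spectral guarantee of [10] gives $\Delta=\mathcal O(rd/\varepsilon)$ with $d^2$ memory. Theorem 3 below shows that running any mechanism of [8, 9, 10] at each client forces $\Delta=\Omega(rd\sqrt M/\varepsilon)$ for $M\le d/(256\varepsilon^2)$, however the results are merged. One can instead randomise and release each record separately [12], but then the error grows with $n$.

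**Summary of contributions.** Theorem 1 replaces the factor in (1) by $1+\alpha$ on every tree, with purely private messages, the memory of Frequent Directions, and
$$\Delta=\mathcal O\big(r(d+\sqrt{Mdr/\alpha})/\varepsilon\big).$$
Theorem 2 shows that every federated protocol has $\Delta=\Omega(r(d+\sqrt{Md})/\varepsilon)$. Theorem 3 separates our algorithm from all one-round protocols based on local covariances. For example, with $r,\alpha,\varepsilon$ fixed and $M=\lfloor d/256\rfloor$, those protocols need $\Delta=\Omega(d^{3/2})$, whereas we attain the optimal $\Theta(d)$.

## 2 Notation & Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A best rank-$r$ approximation of $Z$ is $Z_r$, its left singular vectors and singular values are $\operatorname{SVD}_r(Z)$, and $\rho_r(Z)=\|Z-Z_r\|_F$. The standard Gaussian density on $\mathbb R^d$ is $\varphi$, and $\kappa=\sqrt{2/\pi}$.

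The error in (1) is a Procrustes distance. For matrices with $d$ rows, padded with zero columns to a common width, let
$$\operatorname{dist}(Z,Z')=\min_{B\text{ orthogonal}}\|Z-Z'B\|_F=\big(\|Z\|_F^2+\|Z'\|_F^2-2\|Z^\top Z'\|_*\big)^{1/2}.$$
This pseudo-metric does not depend on the padding, and it vanishes exactly when $ZZ^\top=Z'Z'^\top$. The function $\rho_r$ is 1-Lipschitz with respect to it. If $U$ has orthonormal columns, then $\|Y-UU^\top Y\|_F\le\operatorname{dist}(U\Sigma,Y)$. Our upper bound is for the larger of these two quantities, and our lower bounds are for the smaller.

**Streaming model.** The dataset is $Y=[Y^1|\cdots|Y^M]\in\mathbb R^{d\times n}$, with columns of norm at most one. Client $i$ sees the columns of $Y^i$ once, in any order. The data do not depend on the algorithm's random choices. Arithmetic and sampling are exact.

**Federated learning.** Clients are the leaves of an arbitrary rooted tree, and no aggregator is trusted. For lower bounds we allow more general *federated protocols*, in which clients take turns writing on a public board for finitely many rounds. A message may depend on its author's data and private coins, on public coins, and on the board. The *transcript* consists of the board and the public coins, and it determines the output.

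**Differential privacy.** A protocol is $\varepsilon$-DP if its transcript $T$ satisfies $\mathbb P[T(Y)\in\mathcal S]\le e^\varepsilon\,\mathbb P[T(Y')\in\mathcal S]$ for all measurable $\mathcal S$, whenever $Y$ and $Y'$ differ in one column.

## 3 Federated PCA with Pure Privacy

Given $r$, $\alpha$ and $\varepsilon$, set
$$s=\min\{d,\lceil10r/\alpha\rceil\},\quad k=32s,\quad\gamma=\varepsilon/5,\quad N=M(k+1),\quad\lambda=80\sqrt{N(d+k)}.$$
For $\|y\|\le1$, define the probability density
$$\varphi_y(g)=\big(1+\|y\|\operatorname{sign}\langle g,y\rangle\big)\varphi(g).$$
To sample from it when $y\neq0$, draw a standard Gaussian vector and choose its sign so that $\langle g,y\rangle>0$ with probability $(1+\|y\|)/2$. This is a Gaussian form of the half-space randomiser of Duchi, Jordan and Wainwright [12]. Its mean is $\kappa y$, and $\varphi_y\le2\varphi$.

> **Algorithm 1.** All clients share $\Omega\in\mathbb R^{d\times k}$, with independent $\mathcal N(0,1/k)$ entries. Each client keeps a pair $(W,K)\in\mathbb R^{d\times k}\times\mathbb R^{k\times k}$, initially zero. To *insert* $(g,a)$ is to add $(ga^\top,aa^\top)$ to this pair.
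>
> 1. **Initialise.** Each client inserts $k+1$ dummy pairs, drawing $g\sim\mathcal N(0,I_d)$ and $a\sim\mathcal N(0,9I_k)$ independently.
> 2. **Update.** Each arriving column $y$ is sampled independently with probability $\gamma$. If it is sampled and $\|\Omega^\top y\|\le3$, the client draws $g\sim\varphi_y$ and inserts $(g,\Omega^\top y)$.
> 3. **Merge.** Each client sends its final pair to its parent. Each aggregator forwards the sum of the pairs it receives.
> 4. **Recover.** From the total $(W,K)$, the root forms
> $$\widehat K=K-(9N-\lambda)I,\qquad F=\kappa^{-1}W\widehat K^{-1/2},$$
> and returns $[U,\Sigma]=\operatorname{SVD}_r(F/\sqrt\gamma)$. If $\widehat K$ is not positive definite, the output is arbitrary.

**Theorem 1 (Private federated recovery).** *Let $d\ge10$, $1\le r\le\min\{d,n\}$ and $\alpha,\varepsilon\in(0,1]$. Algorithm 1 is $\varepsilon$-DP for every value of $\Omega$, and each node stores and sends $\mathcal O(ds)$ numbers. For every dataset and every tree, with probability at least $0.99$ there is an orthogonal $B$ such that $[U\Sigma,0]=YB+\Psi$ and*
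$$\|\Psi\|_F\le(1+\alpha)\,\|Y-Y_r\|_F+C_0\sqrt{\frac{r\,(d+\sqrt{Mds})}{\varepsilon}},\tag{2}$$
*where $C_0$ is an absolute constant.*

Theorem 1 is proved in Appendix C. We describe its three ingredients next.

### 3.1 Merging

The factor in (1) accumulates over the truncations made at successive levels. Algorithm 1 truncates only at the root.

**Lemma 1 (Time independence).** *For fixed $M$, the law of the output does not depend on the order of the columns, their allocation to clients, or the tree.*

Indeed, given $\Omega$, the root receives a sum of independent terms, one per column and one per dummy pair. If some clients fail, independently of the algorithm's coins, Theorem 1 applies to the data of the others. The root needs only their number.

### 3.2 Local update estimation

We call $a=\Omega^\top y$ the *label* of $y$. If each $g$ were replaced by its mean, $FF^\top$ would be a regularised Nyström approximation of the covariance of the sampled columns. Single-pass Nyström sketches are studied by Tropp et al. [13], and our analysis uses the head–tail decomposition of Halko, Martinsson and Tropp [14]. We must also account for columns rejected by the norm test. Their number is controlled by the tail of the spectrum, so $k$ need not grow with $n$.

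**Lemma 2 (Sketch accuracy).** *Fix a matrix $X$ whose columns lie in the unit ball. Let $X'$ be $X$ with every column satisfying $\|\Omega^\top x\|>3$ set to zero, and let $A=\Omega^\top X'$. With probability at least $1-4e^{-s}$ over $\Omega$, for every $\Lambda\succ0$ the matrix $J=X'A^\top(AA^\top+\Lambda)^{-1/2}$ satisfies*
$$0\preceq XX^\top-JJ^\top\preceq\big(17\rho_s^2(X)/s+4\|\Lambda\|\big)I.$$

Lemma 2 is proved in Appendix A.

### 3.3 Differential privacy

**Lemma 3 (Pure privacy).** *Fix $\Omega$. Let $\mu$ be the law of a client's message, and let $\mu_y$ be its law when a column $y$ is added to the stream. Then $(1-\gamma)\mu\le\mu_y\le(1+3\gamma)\mu$.*

Lemma 3 is proved in Appendix B. The idea is that, at the cost of a factor 2 in density, the vector $g$ attached to a record may be replaced by pure Gaussian noise. The record then influences the message only through a $k\times k$ covariance matrix. The dummy pairs therefore have to hide a change in dimension $k$ rather than $d$.

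They do so through a Wishart matrix with $k+1$ degrees of freedom. Wishart masks were proposed for private PCA in [15, 16], but their density comparison holds in only one direction, because a shift changes the support. Subsampling [17] supplies the other direction. A related use of randomly dropped inputs appears in the shuffle protocol of Ghazi, Kumar and Manurangsi [18].

The noise in the vectors $g$ grows with the length of the stream. However, its contribution to $W$ is shaped by the Gram matrix of the labels, so multiplication by $\widehat K^{-1/2}$ normalises it. This is why the term $d$ in (2) is paid once for the whole network. Only the dummy noise accumulates over clients.

## 4 Optimality

In this section $d\ge160$, $1\le r\le d/4$ and $\varepsilon\in(0,1]$. Protocols accept local datasets of any size and output a rank-$r$ orthogonal projector $P$. We write $c>0$ for an absolute constant. The hard datasets have rank at most $r$, so the bounds hold whatever factor is allowed in front of $\|Y-Y_r\|_F$.

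**Theorem 2 (All protocols).** *For every $\varepsilon$-DP federated protocol with $M$ clients, there is a dataset of rank at most $r$ on which, with probability at least $1/7$,*
$$\|Y-PY\|_F^2\ge c\,r(d+\sqrt{Md})/\varepsilon.$$

The case $M=1$ is that of a trusted curator. Hence the additive term in (2) is optimal, and matches the curator's, whenever $M\le d/s$. It is optimal for every $M$ when $r/\alpha$ is bounded.

Call a protocol *covariance-based* if, for each value of the public coins, the clients send independent $\varepsilon$-DP messages whose laws depend on $Y^i$ only through its size and $Y^i(Y^i)^\top$. This covers masks added to the covariance, exponential mechanisms scored by captured variance, and other private releases of $\operatorname{SVD}_r(Y^i)$ computed from the covariance. Merging and recovery are unrestricted.

**Theorem 3 (Covariance-based protocols).** *Let $M\le d/(256\varepsilon^2)$. For every covariance-based protocol, there is a dataset of rank at most $r$ on which, with probability at least $1/7$,*
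$$\|Y-PY\|_F^2\ge c\,rd\sqrt M/\varepsilon.$$

Both theorems are proved in Appendix D.

## 5 Discussion & Conclusions

Federated PCA can be made purely private, one-pass and independent of the merge tree, while keeping the centralised additive error for up to order $\alpha d/r$ clients. The local covariances determine the answer, yet a one-round protocol with this accuracy has to use more about the records than their covariance.

For $M>d/s$ and unbounded $s$, the additive term in (2) may exceed our lower bound by a factor of order $s^{1/4}$. We leave this gap open. Our optimality claims concern $\delta=0$. If $\delta>0$ is acceptable, the bound for Analyze Gauss is smaller than ours when $\log(1/\delta)\ll s+d/M$, and ours is smaller in the opposite regime. Unlike (1), our guarantee is probabilistic. We have not optimised constants or run experiments.

## 6 Broader Impact

The algorithm protects individual records without a trusted server. It gives weaker protection to a person who contributes many records, and repeated releases consume additional privacy budget. A deployment would also need a privacy analysis in finite precision.

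# Supplementary Material

The appendices treat, in order, the local sketch, privacy, the federated error and the lower bounds.

## A Local Update Guarantees

We use three standard facts about a $p\times q$ standard Gaussian matrix $\Gamma$, valid for $t\ge0$. See [19, Theorem II.13] and [14, Propositions 10.1 and 10.3].

- **(G1)** If $p\ge q$, all singular values of $\Gamma$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability at most $2e^{-t^2/2}$.
- **(G2)** For fixed $S$, we have $\|\Gamma S\|\le(\sqrt p+t)\|S\|+\|S\|_F$, except with probability at most $e^{-t^2/2}$.
- **(G3)** If $q=1$, then $\|\Gamma\|\le\sqrt p+t$, except with probability at most $e^{-t^2/2}$.

*Proof of Lemma 2.* Let $V$ hold the leading $\min\{2s,d\}$ left singular vectors of $X$. Put $X_\perp=(I-VV^\top)X$ and $\tau=\rho_s^2(X)/s$. Then $\|X_\perp\|^2\le\tau$ and $\|X_\perp\|_F^2\le s\tau$.

Apply (G1) and (G2) with $t=\sqrt{2s}=\sqrt k/4$. Except with probability $3e^{-s}$, the singular values of $\Omega^\top V$ lie in $[1/2,3/2]$, and
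$$\|\Omega^\top X_\perp\|\le\big(1+\tfrac14+\tfrac1{\sqrt{32}}\big)\sqrt\tau\le\tfrac32\sqrt\tau.$$

*Rejected columns.* On this event, a column with $\|\Omega^\top x\|>3$ has $\|\Omega^\top x_\perp\|>3/2$. Unconditionally, $\|\Omega^\top x_\perp\|^2$ has the law of $\|x_\perp\|^2\xi$, where $\xi\sim\chi_k^2/k$. Since $\|x_\perp\|\le1$, Cauchy–Schwarz and (G3) give
$$\mathbb P\big[\|x_\perp\|^2\xi>\tfrac94\big]\le\tfrac49\|x_\perp\|^2\,\mathbb E\big[\xi\mathbf 1\{\xi>\tfrac94\}\big]\le\tfrac49\|x_\perp\|^2\sqrt{(1+2/k)e^{-k/8}}\le\|x_\perp\|^2e^{-2s}.$$
The expected number of columns with $\|\Omega^\top x_\perp\|>3/2$ is therefore at most $s\tau e^{-2s}$. By Markov's inequality there are at most $\tau$ of them, except with probability $se^{-2s}\le e^{-s}$. If $\tau=0$, there are none. Hence, outside total probability $4e^{-s}$,
$$0\preceq XX^\top-X'X'^\top\preceq\tau I.\tag{3}$$

*Accepted columns.* Let $L=V(\Omega^\top V)^+$, so that $\|L\|\le2$ and $L\Omega^\top V=V$. The matrix $R=X'-LA$ is $(I-L\Omega^\top)X_\perp$ with some columns set to zero. Thus $\|R\|\le\sqrt\tau+2\cdot\frac32\sqrt\tau=4\sqrt\tau$.

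Put $\widetilde X=[X',0]$ and $\widetilde A=[A,\Lambda^{1/2}]$. Let $\Pi=\widetilde A^\top(\widetilde A\widetilde A^\top)^{-1}\widetilde A$ be the projector onto the row space of $\widetilde A$. Then $JJ^\top=\widetilde X\Pi\widetilde X^\top$ and $\widetilde A(I-\Pi)=0$, so
$$X'X'^\top-JJ^\top=(\widetilde X-L\widetilde A)(I-\Pi)(\widetilde X-L\widetilde A)^\top.$$
Since $\widetilde X-L\widetilde A=[R,-L\Lambda^{1/2}]$, we obtain
$$0\preceq X'X'^\top-JJ^\top\preceq RR^\top+L\Lambda L^\top\preceq(16\tau+4\|\Lambda\|)I.$$
Adding (3) completes the proof. ∎

## B Privacy Preserving Properties

*Proof of Lemma 3.* Let $(W_0,H)$ be the sum of one client's dummy insertions, and let $\nu$ be its law. The matrix $H$ is Wishart with $k+1$ degrees of freedom and scale $9I_k$. Its density is therefore
$$f(S)\propto e^{-\operatorname{tr}S/18}\,\mathbf 1\{S\succ0\}.$$
Given $H$, the rows of $W_0$ are independent $\mathcal N(0,H)$ vectors. Write $\mathcal G_S$ for the law of $(W',S)$, where $W'$ has $d$ independent $\mathcal N(0,S)$ rows. Then $\nu=\int\mathcal G_S\,f(S)\,dS$.

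Fix $a$ with $\|a\|\le3$, and first take $g\sim\varphi$, independent of $(W_0,H)$. Given $H$, the rows of $W_0+ga^\top$ are independent $\mathcal N(0,H+aa^\top)$ vectors. Hence $(W_0+ga^\top,H+aa^\top)$ has law $\int\mathcal G_S\,f(S-aa^\top)\,dS$. Because $S\succ aa^\top$ implies $S\succ0$, for every $S$ we have
$$f(S-aa^\top)\le e^{\|a\|^2/18}f(S)\le e^{1/2}f(S).$$
This law is therefore at most $e^{1/2}\nu$. If instead $g\sim\varphi_y$, the inequality $\varphi_y\le2\varphi$ shows that the resulting law $\nu'$ satisfies $\nu'\le2e^{1/2}\nu\le4\nu$.

Now consider the dummy pairs together with the contribution of $y$. If $\|\Omega^\top y\|>3$, their sum has law $\nu$. Otherwise it has law $(1-\gamma)\nu+\gamma\nu'$, with $a=\Omega^\top y$. In both cases the law lies between $(1-\gamma)\nu$ and $(1+3\gamma)\nu$. The remaining columns contribute an independent summand, and convolution preserves both inequalities. ∎

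Two neighbouring streams are obtained by adding $y$ or $y'$ to a common stream. Since $\gamma=\varepsilon/5\le1/5$, Lemma 3 gives
$$\mu_y\le\frac{1+3\gamma}{1-\gamma}\,\mu_{y'}\le e^{5\gamma}\mu_{y'}=e^\varepsilon\mu_{y'}.$$
Given $\Omega$, the other clients' messages are independent of this one, and merging is post-processing. This proves the privacy claim of Theorem 1.

## C Federated Error Analysis

We first bound the effects of subsampling and of the final truncation.

**Lemma 4 (Subsampling).** *Obtain $X$ from $Y$ by keeping each column independently with probability $\gamma$ and setting the others to zero. Then $\mathbb E\operatorname{dist}^2(X/\sqrt\gamma,Y)\le d/\gamma$.*

*Proof.* Let $C=YY^\top$ and $\widetilde C=XX^\top/\gamma$. The range of $C$ contains that of $\widetilde C$, so we restrict both to the range of $C$, where $C$ is invertible. For eigenpairs $(c_i,u_i)$ of $C$ and $(\tilde c_j,\tilde u_j)$ of $\widetilde C$,
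$$u_i^\top(\widetilde C-C)\tilde u_j=\big(\sqrt{c_i}+\sqrt{\tilde c_j}\big)\,u_i^\top(\widetilde C^{1/2}-C^{1/2})\tilde u_j.$$
Divide by $\sqrt{c_i}$, square, and sum over orthonormal eigenbases. This gives
$$\operatorname{dist}^2(X/\sqrt\gamma,Y)\le\|\widetilde C^{1/2}-C^{1/2}\|_F^2\le\|C^{-1/2}(\widetilde C-C)\|_F^2.$$
The matrix $\widetilde C-C$ is a sum of independent centred terms. The expectation of the right side is therefore
$$\frac{1-\gamma}{\gamma}\sum_l\|y_l\|^2\,y_l^\top C^{-1}y_l\le\frac d\gamma.\qquad∎$$

The next lemma adapts a perturbation argument of Achlioptas and McSherry [20].

**Lemma 5 (Truncation).** *If $0\preceq XX^\top-JJ^\top\preceq\eta I$ and $F=J+E$, then*
$$\operatorname{dist}(F_r,X)\le\sqrt{\rho_r^2(X)+r\eta}+3\sqrt r\,\|E\|.$$

*Proof.* Let $a=\|F_r-J\|_F$ and $b=\|J_r-J\|_F$. Expand the inequality $\|F_r-J-E\|_F^2\le\|J_r-J-E\|_F^2$. Since $F_r-J_r$ has rank at most $2r$ and Frobenius norm at most $a+b$,
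$$a^2-b^2\le2\langle E,F_r-J_r\rangle\le2\sqrt{2r}\,\|E\|(a+b).$$
Thus $a\le b+3\sqrt r\|E\|$.

Let $S=(XX^\top-JJ^\top)^{1/2}$. Then $\operatorname{dist}([J,S],X)=0$, and comparing $[F_r,0]$ with $[J,S]$ gives
$$\operatorname{dist}(F_r,X)\le\sqrt{a^2+\|S\|_F^2}\le\sqrt{b^2+\|S\|_F^2}+3\sqrt r\,\|E\|.$$
Finally, $b^2+\|S\|_F^2=\|X\|_F^2-\|J_r\|_F^2\le\rho_r^2(X)+r\eta$, because $\sigma_i^2(J)\ge\sigma_i^2(X)-\eta$ by Weyl's inequality. ∎

*Proof of Theorem 1.* Privacy was shown in Appendix B. The matrices $\Omega$, $W$ and $K$ have $\mathcal O(dk+k^2)=\mathcal O(ds)$ entries. It remains to prove (2).

Let $X$ be the sampled data, as in Lemma 4. It is independent of $\Omega$. Define $X'$ and $A$ as in Lemma 2, and let $D\in\mathbb R^{k\times N}$ hold all dummy labels. Attach an independent standard Gaussian vector to each column that was not inserted. Such a column is zero in $A$, so it contributes nothing. The root then holds
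$$K=AA^\top+DD^\top,\qquad\kappa^{-1}W=X'A^\top+Z[A,D]^\top,\tag{4}$$
where the columns of $Z$ are the vectors $z=(g-\mathbb Eg)/\kappa$. Conditionally on $(X,\Omega,D)$, these columns are independent and centred.

*Step 1: the dummy labels.* Apply (G1) to $D^\top/3$ with $t=\sqrt k/4$. Since $k\le N$, except with probability $2e^{-s}$,
$$\|DD^\top-9NI\|\le9\big(\tfrac52\sqrt{Nk}+\tfrac{25}{16}k\big)\le37\sqrt{Nk}\le\lambda/2.$$
On this event $\widehat K=AA^\top+\Lambda$, with $\frac\lambda2I\preceq\Lambda\preceq\frac{3\lambda}2I$. By (4),
$$F=J+ZQ,\qquad J=X'A^\top\widehat K^{-1/2},\qquad Q=[A,D]^\top\widehat K^{-1/2}.$$
By Lemma 2, except with a further probability $4e^{-s}$,
$$0\preceq XX^\top-JJ^\top\preceq\eta I,\qquad\eta=17\rho_s^2(X)/s+6\lambda.\tag{5}$$

*Step 2: the noise.* Since $K\preceq\widehat K+9NI$ and $\widehat K\succeq\frac\lambda2I$,
$$Q^\top Q=\widehat K^{-1/2}K\widehat K^{-1/2}\preceq(1+18N/\lambda)I.\tag{6}$$
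This bound does not depend on the number of records.

Condition on $(X,\Omega,D)$, which fixes $Q$. Let $g,g'$ be independent with density $\varphi_y$. Even functions have the same expectation under $\varphi_y$ as under $\varphi$. Jensen's inequality, symmetry and the convexity of $\cosh$ therefore give
$$\mathbb Ee^{\langle u,g-\mathbb Eg\rangle}\le\mathbb E\cosh\langle u,g-g'\rangle\le\mathbb E\cosh(2\langle u,g\rangle)=e^{2\|u\|^2}.$$
The case $y=0$ covers the dummy vectors. So every column of $Z$ satisfies $\mathbb Ee^{\langle u,z\rangle}\le e^{\pi\|u\|^2}$. By independence and Chernoff's bound, for unit vectors $u\in\mathbb R^d$ and $w\in\mathbb R^k$,
$$\mathbb P[u^\top ZQw>t]\le\exp\big(-t^2/(4\pi\|Q\|^2)\big).$$
The two unit spheres have $1/4$-nets of sizes at most $9^d$ and $9^k$, and $\|ZQ\|$ is at most twice the maximum of $u^\top ZQw$ over these nets [21, Section 4.4]. Take $t^2=30(d+k)\|Q\|^2$, and note that $(30/(4\pi)-\log9)(d+k)\ge s$. By a union bound and (6), except with probability $e^{-s}$,
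$$\|ZQ\|^2\le120(d+k)(1+18N/\lambda)\le120(d+k+\lambda).\tag{7}$$

*Step 3: conclusion.* Let $\beta=\operatorname{dist}(X/\sqrt\gamma,Y)$. By Lemma 4 and Markov's inequality, $\beta^2\le200d/\gamma$ except with probability $1/200$. Since $s\ge10$, the total failure probability is at most $7e^{-10}+1/200<0.01$.

Either $s=d$ and $\rho_s(X)=0$, or $s\ge10r/\alpha$. In both cases
$$\rho_r^2(X)+17r\rho_s^2(X)/s\le(1+\alpha)^2\rho_r^2(X).$$
Lemma 5, with (5) and (7), now gives
$$\operatorname{dist}(F_r,X)\le(1+\alpha)\rho_r(X)+\sqrt{6r\lambda}+3\sqrt{120r(d+k+\lambda)}.$$
Divide by $\sqrt\gamma$, and use the triangle inequality and $\rho_r(X/\sqrt\gamma)\le\rho_r(Y)+\beta$. We obtain
$$\operatorname{dist}(U\Sigma,Y)\le(1+\alpha)\rho_r(Y)+3\beta+36\sqrt{r(d+k+\lambda)/\gamma}.$$
Since $k\le32d$, $\lambda=\mathcal O(\sqrt{Mds})$ and $\gamma=\varepsilon/5$, this is (2). ∎

## D Lower Bounds

Let $v_1,\dots,v_r$ be independent and uniform on the unit sphere. Every hard dataset consists of copies of these vectors and zero columns. Write $N_j$ for the total number of copies of $v_j$, $T$ for the transcript, and $\mathcal I$ for mutual information in nats.

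**Lemma 6.** *Suppose that $\mathcal I(v_j;T)\le d/32$ and $\mathbb P[N_j<n_0]\le1/4$ for every $j$. Then, for some fixed dataset of this form, $\|Y-PY\|_F^2\ge rn_0/8$ with probability at least $1/7$.*

*Proof.* Write a standard Gaussian vector as $\theta=\|\theta\|v$, where $v$ is uniform and independent of $\|\theta\|$. For a fixed rank-$r$ projector $P$, Jensen's inequality gives
$$\mathbb Ee^{d\|Pv\|^2/4}\le\mathbb Ee^{\|P\theta\|^2/4}=2^{r/2}.$$
The Donsker–Varadhan inequality states that $\mathbb E_\mu f\le\operatorname{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$. Apply it to the joint law of $(v_j,T)$ and the product of its marginals. For $P=P(T)$, this yields
$$\mathbb E\|Pv_j\|^2\le\frac4d\Big(\frac d{32}+\frac r2\log2\Big)<\frac12.$$
The variable $\xi=\frac1r\sum_j\mathbf 1\{N_j\ge n_0\}(1-\|Pv_j\|^2)$ thus lies in $[0,1]$ and has mean at least $1/4$. Hence $\mathbb P[\xi\ge1/8]\ge1/7$. Since $\|Y-PY\|_F^2\ge rn_0\xi$, averaging over datasets proves the claim. ∎

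By independence, $\mathcal I(v_j;T)\le\mathcal I(v_j;T\mid(v_l)_{l\ne j})$. We therefore fix the other vectors when bounding the information. We also use that $\mathcal I(v_j;T)\le\mathbb E\operatorname{KL}(\mu_{v_j}\|\mu_0)$, where $\mu_v$ is the law of $T$ given $v_j=v$ and $\mu_0$ is any law not depending on $v$.

### D.1 Proof of Theorem 2

*Case $M\le d$.* This is an information form of the packing argument in [8, 9]. Give one client $m=\lfloor d/(32\varepsilon)\rfloor$ copies of each $v_j$. Let $\mu_0$ be the law of the transcript when the copies of $v_j$ are set to zero. Group privacy gives $\operatorname{KL}(\mu_v\|\mu_0)\le m\varepsilon\le d/32$. Lemma 6 applies with $n_0=m\ge d/(64\varepsilon)$, and in this case $d+\sqrt{Md}\le2d$.

*Case $M>d$.* Let $h=\lfloor1/\varepsilon\rfloor$ and $p=\frac1{10}\sqrt{d/M}$. For each pair $(i,j)$, client $i$ has a block of $h$ columns. Independently over pairs, the block consists of copies of $v_j$ with probability $p$, and is zero otherwise. Put $n_0=hMp/2\ge\sqrt{Md}/(40\varepsilon)$. By Chebyshev's inequality,
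$$\mathbb P[N_j<n_0]\le4/(Mp)\le40/d\le1/4.$$

Fix $j$ and $v_j=v$. Let $\mu_0$ be the law of the transcript when every client's $j$-th block is forced to be zero. Let $\mu^{i,0}$ and $\mu^{i,1}$ be its laws when only client $i$'s block is forced, to be zero or filled respectively. By pure privacy, all these laws are mutually absolutely continuous.

We use a standard decomposition for interactive protocols; compare [22]. The clients' inputs and private coins are independent, and conditioning on a message reweights only its author's variables. So the conditional law of client $i$'s next message, given the transcript so far, depends on the input distribution of client $i$ alone. The chain rule then gives
$$\operatorname{KL}(\mu_v\|\mu_0)=\sum_{i=1}^M\operatorname{KL}(\mu_v\|\mu^{i,0}).$$
Indeed, both sides equal the sum, over turns, of the $\mu_v$-expected divergence between the author's conditional laws with a random block and with a zero block.

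Now $\mu_v=(1-p)\mu^{i,0}+p\mu^{i,1}$. Since $h\varepsilon\le1$, group privacy gives $e^{-1}\le d\mu^{i,1}/d\mu^{i,0}\le e$. Therefore
$$\operatorname{KL}(\mu_v\|\mu^{i,0})\le\chi^2(\mu_v\|\mu^{i,0})\le p^2(e-1)^2\le3p^2.$$
It follows that $\mathcal I(v_j;T)\le3Mp^2\le d/32$. Lemma 6 applies, and in this case $d+\sqrt{Md}\le2\sqrt{Md}$. ∎

### D.2 Proof of Theorem 3

Let $m=\lfloor d/(46\varepsilon\sqrt M)\rfloor$. The hypotheses imply $m\ge1$. Give every client $m$ copies of each $v_j$ and $m$ zero columns, and put $n_0=Mm\ge d\sqrt M/(92\varepsilon)$.

Fix $j$, the other vectors and the public coins. We bound the information that one client's message carries about $v=v_j$. Mutual information is a supremum over finite partitions of the message space, so we may assume that the message takes finitely many values. Fix a value of positive probability, and let $f(v)$ be the logarithm of its probability given $v$. By pure privacy, $f$ is finite everywhere.

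For unit vectors $v,v'$ at angle $\vartheta$, the matrix $vv^\top-v'v'^\top$ has rank at most two, with eigenvalues $\pm\sin\vartheta$. Hence there are unit vectors $w,w'$ such that
$$m\,vv^\top+t\,ww^\top=m\,v'v'^\top+t\,w'w'^\top,\qquad t=m\sin\vartheta\le m\min\{1,\|v-v'\|\}.$$
So, after replacing $\lceil t\rceil$ zero columns in each, the local datasets for $v$ and $v'$ have the same covariance, and hence the same message law. Applying group privacy twice gives
$$|f(v)-f(v')|\le2\varepsilon m\|v-v'\|+2\varepsilon.$$
Define $f_1(v)=\inf_{v'}\{f(v')+2\varepsilon m\|v-v'\|\}$ and $f_2=f-f_1$. Then $f_1$ is $2\varepsilon m$-Lipschitz and $0\le f_2\le2\varepsilon$.

An $\ell$-Lipschitz function $\psi$ of a uniform unit vector in $\mathbb R^d$, with $d\ge4$, satisfies $\log\mathbb Ee^{\psi-\mathbb E\psi}\le\ell^2/d$ [23]. A variable with range of length $b$ satisfies the same inequality with $b^2/8$ on the right, by Hoeffding's lemma.

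The posterior law of $v$ has density $e^f/\mathbb Ee^f$. By Jensen's inequality and Cauchy–Schwarz, its Kullback–Leibler divergence from the uniform law is at most
$$\begin{aligned}\log\frac{\mathbb Ee^{2f}}{(\mathbb Ee^f)^2}&\le\log\mathbb Ee^{2(f-\mathbb Ef)}\\&\le\tfrac12\log\mathbb Ee^{4(f_1-\mathbb Ef_1)}+\tfrac12\log\mathbb Ee^{4(f_2-\mathbb Ef_2)}\\&\le\frac{32\varepsilon^2m^2}{d}+4\varepsilon^2.\end{aligned}$$
Averaging over message values bounds the information in one message by the same quantity. The messages are conditionally independent given $v$, so
$$\mathcal I(v_j;T)\le\frac{32M\varepsilon^2m^2}{d}+4M\varepsilon^2\le\frac d{64}+\frac d{64}.$$
Lemma 6 completes the proof. ∎
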